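# OPTIMAL RATE OF DETERMINISTIC ITERATION METHODS FOR BERINDE NONEXPANSIVE, QUASI-NONEXPANSIVE MAPPINGS IN $L_p$ SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $T$ be a quasi-nonexpansive self-mapping of a closed convex set which is Berinde nonexpansive with constant $L$ and has a fixed point within distance $R$ of the initial point. We study how many evaluations of $T$ a deterministic method needs, in the worst case over mappings and domains, to reach $\|x-Tx\|\le\varepsilon$, where $0<\varepsilon\le R$. In every infinite-dimensional $L_p$ space, $1<p<\infty$, this number has the order
$$R/\varepsilon+\min\{L,1\}^{q-1}(R/\varepsilon)^q,\qquad q=\max\{2,p\}.$$
It is attained by a restarted Halpern iteration which uses none of $L,R,\varepsilon,p$. The lower bound with $q=2$ holds in every infinite-dimensional Banach space. The same results hold for $(1+L)$-Lipschitz quasi-nonexpansive mappings.

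**KEYWORDS:** Berinde nonexpansive mapping, rate of convergence, lower bound, Halpern iteration, Noor iteration.

**AMS Subject Classification:** 47H09, 47H10, 65J15.

## 1. Introduction and preliminaries

Throughout, $X$ is a real Banach space, $C\subset X$ is nonempty, closed and convex, and $F(T)$ is the fixed point set of $T:C\to C$. We call $\|x-Tx\|$ the *residual* of $x$. Iteration methods are often compared two at a time. Here we ask how fast the best method can make the residual small.

In 2004, Berinde [2] studied *weak contractions*, the mappings for which
$$\|Tx-Ty\|\le\delta\|x-y\|+L\|y-Tx\|,\qquad x,y\in C,\tag{1.1}$$
with $0<\delta<1$ and $L\ge0$. In 2017, Kosol [12] considered the limiting case $\delta=1$.

**Definition 1.1.** A mapping $T:C\to C$ is

1. *Berinde nonexpansive with constant $L$* if (1.1) holds with $\delta=1$;
2. *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-x^*\|\le\|x-x^*\|$ for all $x\in C$ and $x^*\in F(T)$;
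3. an *$F$-contraction* if the condition in (2) holds with a constant factor smaller than $1$ on the right.

In 2019, Chumpungam and Kettapun [4] studied mappings with both properties (1) and (2) in uniformly convex spaces. For a single mapping, their iteration is
$$z_n=(1-\gamma_n)x_n+\gamma_nTx_n,\quad y_n=(1-\beta_n)z_n+\beta_nTz_n,\quad x_{n+1}=(1-\alpha_n)Tz_n+\alpha_nTy_n.\tag{1.2}$$
They obtained strong convergence for demicompact $T$. For weak contractions that are $F$-contractions, they compared (1.2) with the Noor iteration
$$z_n=(1-\gamma_n)x_n+\gamma_nTx_n,\quad y_n=(1-\beta_n)x_n+\beta_nTz_n,\quad x_{n+1}=(1-\alpha_n)x_n+\alpha_nTy_n.\tag{1.3}$$
The size of $L$ plays no role in their conclusions. We shall see that it determines how far these methods can be improved.

The case $L=0$ is well understood. In 2017, Sabach and Shtern [17] obtained a residual of order $R/N$ after $N$ steps of the iteration of Halpern [8]. In 2022, Park and Ryu [16] found the exact lower bound $2R/(N+1)$ in Hilbert spaces.

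For $(1+L)$-Lipschitz mappings of a set of diameter $D$, Diakonikolas [6] and Bravo, Cominetti and Lee [3] showed that Halpern iterations reach a residual of order $LD$. Without further assumptions, going below this level takes exponentially many evaluations in the dimension, by Hirsch, Papadimitriou and Vavasis [10]. Quasi-nonexpansiveness removes this barrier. In Hilbert spaces the classical estimate for averaged iterations then gives $O(R^2/\varepsilon^2)$ evaluations, but that estimate gains nothing from a small $L$.

The purpose of this paper is to determine the joint dependence on $L$ and $\varepsilon$. Section 2 gives an upper bound in every uniformly convex space. Section 3 contains the main result, a lower bound for all deterministic methods. Section 4 identifies spaces in which the two bounds agree. We know of no earlier lower bound with this dependence on $L$, for either the Berinde class or the Lipschitz quasi-nonexpansive class.

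**Definition 1.2.** A *deterministic method* on $C$, started at $x_0\in C$, is a sequence of arbitrary maps $A_k:C^k\to C$. It produces the points $x_k=A_k(Tx_0,\dots,Tx_{k-1})$, $k\ge1$.

The iterations (1.2) and (1.3), with their intermediate points listed in order, are of this form. We write
$$\bar L=\min\{L,1\},\qquad \delta_X(t)=\inf\Big\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge t\Big\}.$$
The space $\ell_q$ is *finitely representable* in $X$ if, for all $d\in\mathbb N$ and $\xi>0$, some subspace of $X$ can be identified with $\mathbb R^d$ so that $\|x\|_q\le\|x\|\le(1+\xi)\|x\|_q$. We use four known facts.

**Lemma 1.3.**

(i) [13, Section 1.e] The function $\delta_X(t)/t$ is nondecreasing on $(0,2]$.

(ii) [9] If $X$ is an $L_p$ space, $1<p<\infty$, then $\delta_X(t)\ge b_p t^{\max\{2,p\}}$ for some $b_p>0$.

(iii) [7] The space $\ell_2$ is finitely representable in every infinite-dimensional Banach space.

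(iv) [1] In every infinite-dimensional Banach space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.

## 2. Convergence Theorem for a Restarted Iteration

In this section we assume that
$$\|Tx-Ty\|\le(1+L)\|x-y\|+L\|y-Tx\|,\qquad x,y\in C.\tag{2.1}$$
This covers Berinde nonexpansive mappings with constant $L$ and $(1+L)$-Lipschitz mappings.

The method runs in cycles. A cycle with *anchor* $x$ computes
$$z_0=x,\qquad z_k=\theta_kx+(1-\theta_k)Tz_{k-1},\qquad\theta_k=\frac2{k+2},\tag{2.2}$$
and records $M_k=\max_{0\le i\le k}\|Tz_i-x\|$. It ends at the first $k$, if there is one, for which the test
$$\|z_k-Tz_k\|\le\frac{7M_k}{k+2}\tag{2.3}$$
fails. The next anchor is then $\frac12(x+Tz_i)$, where $i$ is the first index attaining $M_k$. The first anchor is $x_0$. We list the points $z_k$ of all cycles, in order, as $x_0,x_1,\dots$, and call this the *restarted iteration*.

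The weights in (2.2) and the induction below are adapted from [17]. The running maximum $M_k$ also appears in the adaptive scheme of [3]. In Euclidean spaces, moving the anchor is related to the inexact proximal point method of Liu, Rafique, Lin and Yang [14] for weakly monotone problems.

**Lemma 2.1.** Let $T$ satisfy (2.1). Then (2.3) holds if $k=0$ or $3L(k+2)\le1$.

*Proof.* For $k=0$ the residual equals $M_0$. Let $k\ge1$, $M=M_k$ and $s_i=\|z_i-z_{i-1}\|$. For $1\le i\le k$ we have $\|z_i-Tz_{i-1}\|\le\theta_iM$, and hence
$$\|Tz_i-Tz_{i-1}\|\le(1+L)s_i+L\theta_iM.\tag{2.4}$$
We claim that $s_i\le2\theta_iM$ for these $i$. This is true for $i=1$, since $s_1\le M/3$. Suppose it holds for some $i<k$. The identity
$$z_{i+1}-z_i=(\theta_i-\theta_{i+1})(Tz_i-x)+(1-\theta_i)(Tz_i-Tz_{i-1})$$
and (2.4) give
$$s_{i+1}-2\theta_{i+1}M\le\big[3(\theta_i-\theta_{i+1})-2\theta_i^2+3L\theta_i\big]M\le0,$$
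because $\theta_i-\theta_{i+1}\le\theta_i^2/2$ and $3L\le\theta_i/2$. This proves the claim. Since $L\le1/9$, we conclude that
$$\|z_k-Tz_k\|\le\theta_kM+(2+3L)\theta_kM\le\frac{20M}{3(k+2)}.\qquad\square$$

**Theorem 2.2.** Let $T:C\to C$ be quasi-nonexpansive and satisfy (2.1), and let $\|x_0-x^*\|\le R$ for some $x^*\in F(T)$. Suppose that the first $N$ points of the restarted iteration all have residual greater than $\varepsilon>0$.

(i) If $\varepsilon\ge70\bar LR$, then $N\le14R/\varepsilon$.

(ii) If $\varepsilon<70\bar LR$ and $X$ is uniformly convex, then
$$N\le\frac{14R}{\varepsilon}+\frac1{5\bar L\,\delta_X\big(\varepsilon/(35\bar LR)\big)}.$$

*Proof.* In a cycle with anchor $x$, induction gives
$$\|Tz_k-x^*\|\le\|z_k-x^*\|\le\|x-x^*\|.$$
Thus the distances of the anchors from $x^*$ do not increase, and $M_k\le2R$ in every cycle.

The first $N$ points consist of complete cycles, possibly followed by points $z_0,\dots,z_k$ which all pass the test. For this last group, (2.3) gives $\varepsilon<14R/(k+2)$. It therefore has fewer than $14R/\varepsilon$ points. If $L=0$, Lemma 2.1 shows that there are no complete cycles, so assume $L>0$.

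Let the $j$th complete cycle end at index $k$. Put $n_j=k+1$ and $M^{(j)}=M_k$. By Lemma 2.1, $k\ge1$ and $3L(k+2)>1$, so $n_j\ge1/(5\bar L)$. The test was passed at index $k-1$, and therefore
$$2R\ge M^{(j)}>\frac{\varepsilon n_j}{7}\ge Rt_0,\qquad\text{where } t_0=\frac{\varepsilon}{35\bar LR}.\tag{2.5}$$
In case (i) we have $t_0\ge2$, so there is no complete cycle.

In case (ii), let $R_j\le R$ be the distance of the $j$th anchor from $x^*$. The next anchor is the midpoint of two points which lie within $R_j$ of $x^*$ and are at distance $M^{(j)}$ from each other. By Lemma 1.3(i) and (2.5),
$$R_j-R_{j+1}\ge R_j\,\delta_X\big(M^{(j)}/R_j\big)\ge M^{(j)}\frac{\delta_X(t_0)}{t_0}\ge5\bar LR\,n_j\,\delta_X(t_0).$$
Summing over the complete cycles gives $\sum_jn_j\le1/(5\bar L\delta_X(t_0))$. $\square$

## 3. The Lower Bound Theorem

Fix $2\le q<\infty$. In this section $|\cdot|$ is the $\ell_q$ norm, and products of coordinate spaces also carry this norm. Let $E_m$ be the span of the first $m$ unit vectors of $\ell_q$, with $E_0=\{0\}$.

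Taking $y=Tx$ in (1.1) shows that the residual cannot increase along any Picard orbit. For this reason, a small Lipschitz perturbation of a nonexpansive mapping need not be Berinde nonexpansive for any $L$.

Our example has two components. The first is a damped shift, of the kind used in [11, 16]. It satisfies the quasi-nonexpansive inequality with a small surplus. The second component spends this surplus on a motion whose speed decreases along every orbit, but which no method can stop within $N$ evaluations. We begin with the direction of this motion.

**Lemma 3.1.** There are a Lipschitz map $f:\ell_q\to\ell_q$ and integers $0=m_0<m_1<\cdots$ such that $f(s)=0$ for $|s|\ge1$ and
$$|f(s)|\le2,\qquad |s-f(s)|\ge\tfrac12,\qquad f(E_{m_j})\subset E_{m_{j+1}}$$
for all $s$ and $j$.

*Proof.* Let $Q$ be the retraction in Lemma 1.3(iv). Put $h(s)=s-Q(s)$ on the unit ball and $h(s)=0$ outside it. Then $h$ is Lipschitz, $|h(s)|\le2$ and $|s-h(s)|\ge1$.

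For $v\in\ell_q$ let $\tau_i(v)=|(v_i,v_{i+1},\dots)|$, and define
$$\Psi(v)_i=v_i\,\psi(\tau_i(v)),\qquad\psi(r)=\min\{1,\max\{0,4r-1\}\}.$$
Only the coordinates with $\tau_i(v)<1/2$ can change, and they form a vector of norm less than $1/2$. Hence $|\Psi(v)-v|\le1/2$. Also $|\Psi(v)|\le|v|$.

If $\tau_i(v)<1/2$, then
$$|\Psi(v)_i-\Psi(v')_i|\le|v_i-v_i'|+4|v_i|\,|v-v'|.$$
The symmetric estimate holds if $\tau_i(v')<1/2$. For all other $i$ the left side equals $|v_i-v_i'|$. It follows that $\Psi$ is $5$-Lipschitz.

Set $f=\Psi\circ h$. Only the choice of the $m_j$ remains. Given $m_j$, the set $h(E_{m_j})$ is compact. So there is $m_{j+1}>m_j$ with $\tau_{m_{j+1}+1}\le1/4$ on this set. Then $f(E_{m_j})\subset E_{m_{j+1}}$. $\square$

The speed of the motion will be given by
$$\sigma(r,\rho)=\max\{r/28,\ \min\{r,\rho\}\},\qquad r,\rho\ge0.$$
This function is positively homogeneous, nondecreasing in each variable and $1$-Lipschitz for the maximum norm.

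**Lemma 3.2.** There is a constant $K$, depending only on $q$, with the following property. For every $N\ge1$, on the space $Z=E_{m_N}\times\mathbb R$ there is a map $W:Z\times[0,\infty)\to Z$ such that:

(i) $|W(z,\rho)|=\sigma(|z|,\rho)$;

(ii) $|W(z,\rho)-W(z',\rho')|\le K\max\{|z-z'|,|\rho-\rho'|\}$;

(iii) if $0<\eta\le1/8$, and $|z|\le\rho$ or $|z|\ge14\rho$, then $|z-\eta W(z,\rho)|\le(1-\eta/84)|z|$;

(iv) if $j<N$, $s\in E_{m_j}$, $\rho>0$ and $2\rho\le t\le4\rho$, then $W((s,t),\rho)\in E_{m_{j+1}}\times\{0\}$.

*Proof.* For $s\in E_{m_N}$, let $\tilde f(s)$ consist of the first $m_N$ coordinates of $f(s)$, and put $\omega(s)=\min\{1,2|s-\tilde f(s)|\}$. Let $\chi:\mathbb R\to[0,1]$ vanish outside $(1,5)$, equal $1$ on $[2,4]$, and be affine on $[1,2]$ and $[4,5]$. Define
$$G(s,t)=\big(\chi(t)\tilde f(s),\ t\chi(t)\omega(s)\big),\qquad V(z,\rho)=z-\rho\,G(z/\rho),$$
with $V(z,0)=z$. Note that $|G|\le7$.

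*Step 1: $V$ is Lipschitz, with a constant depending only on $q$.* The four factors $\chi(t)$, $t\chi(t)$, $\tilde f(s)$ and $\omega(s)$ are bounded and Lipschitz, uniformly in $N$. Hence so is $G$, which settles the dependence on $z$.

Each factor $g$ is constant outside the ball of radius $5$ in its own variable $v$. So $\rho\mapsto g(v/\rho)$ has local Lipschitz constant at most $5\operatorname{Lip}(g)/\rho$. Therefore $\rho\mapsto\rho G(z/\rho)$ is Lipschitz on $(0,\infty)$, uniformly in $z$ and $N$. It tends to $0$ as $\rho\to0$.

*Step 2: we have*
$$\sigma(|z|,\rho)\le8|V(z,\rho)|.\tag{3.1}$$
This is clear for $\rho=0$. By homogeneity, assume $\rho=1$, and write $z=(s,t)$. If $\chi(t)=0$, then $V=z$. If $|z|\ge14$, then $|V|\ge|z|/2$. In both cases (3.1) follows from $\sigma\le|z|$.

Otherwise $t>1$ and $\sigma\le1$. If $\chi(t)\omega(s)\le7/8$, the last coordinate of $V$ is at least $1/8$. If not, both $\chi(t)$ and $\omega(s)$ exceed $7/8$, and
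$$|V|\ge|s-\chi(t)\tilde f(s)|\ge\tfrac7{16}-\tfrac28>\tfrac18.$$

*Step 3: definition of $W$.* By (3.1), $V\ne0$ when $z\ne0$. Put
$$W(z,\rho)=\sigma(|z|,\rho)\frac{V(z,\rho)}{|V(z,\rho)|}\quad(z\ne0),\qquad W(0,\rho)=0.$$
Then (i) holds. Let primes denote values at $(z',\rho')$. For $z,z'\neq0$,
$$|W-W'|\le|\sigma-\sigma'|+\frac{2\sigma}{|V|}|V-V'|\le|\sigma-\sigma'|+16|V-V'|.$$
If $z=0$ or $z'=0$, then $|W-W'|=|\sigma-\sigma'|$. With Step 1, this proves (ii).

If $|z|\le\rho$, then $W=z$ and (iii) is clear. If $z\ne0$ and $|z|\ge14\rho$, then $|z-V|\le|z|/2$. So $\mu=\eta\sigma/|V|$ lies in $[\eta/42,1]$, and
$$|z-\eta W|=|(1-\mu)z+\mu(z-V)|\le(1-\mu/2)|z|.$$
This proves (iii).

In (iv) we have $\chi(t/\rho)=1$, $\tilde f(s/\rho)=f(s/\rho)$ and $\omega(s/\rho)=1$. Hence $V=(s-\rho f(s/\rho),0)\in E_{m_{j+1}}\times\{0\}$. $\square$

**Lemma 3.3.** Let $A,e,\Delta\in\ell_q^d$, $A\ne0$ and $|e|,|\Delta|\le|A|/4$. Then
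$$|A+\Delta|-|A|\le|A+e+\Delta|-|A+e|+2(q-1)\frac{|e|\,|\Delta|}{|A|}.$$

*Proof.* The norm is twice continuously differentiable away from $0$. Its Hessian $H_x$ is positive semidefinite, and Hölder's inequality gives
$$H_x(h,h)\le(q-1)|x|^{1-q}\sum_i|x_i|^{q-2}h_i^2\le(q-1)\frac{|h|^2}{|x|}.$$
By the Cauchy–Schwarz inequality, $|H_x(e,\Delta)|\le(q-1)|e||\Delta|/|x|$. Integrate over $x=A+\alpha e+\beta\Delta$, $0\le\alpha,\beta\le1$, where $|x|\ge|A|/2$. $\square$

We now assemble the mapping. Given $N\ge1$ and $L\ge0$, put
$$\kappa=1-\frac1{4N},\qquad\eta=\frac{\bar L}{4q(K+2)}.$$
On $\mathbb R^{2N}$ let $Su=(0,u_1,\dots,u_{2N-1})$. Let $a$ be the unit vector with positive coordinates satisfying $a_{i+1}=\kappa a_i$, and set
$$\nu(u)=\big|\big(\min\{|u_i|,a_i\}\big)_{i=1}^{2N}\big|.$$
The function $\nu$ is $1$-Lipschitz, $\nu(u)\le\min\{1,|u|\}$, and $\nu(\kappa Su)\le\kappa\nu(u)$. For $0<\lambda\le1$, define on $\mathbb R^{2N}\times Z$
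$$\Phi(u,z)=\big(\kappa Su,\ z-\eta W(z,\lambda\nu(u))\big).\tag{3.2}$$

**Lemma 3.4.** Suppose that $\eta N\ge21$. Then, for all $x,y\in\mathbb R^{2N}\times Z$:

(i) $|\Phi x-\Phi y|\le(1+\bar L/2)|x-y|$;

(ii) $|\Phi x-\Phi y|\le\kappa|x-y|+(\bar L/2)|y-\Phi x|$;

(iii) if $\lambda=\frac1{30}(\eta N)^{-1/q}$, then $|\Phi x|\le\kappa_1|x|$, where $\kappa_1=(1-\frac1{6N})^{1/q}$.

*Proof.* We have $\kappa\ge3/4$, $\eta\le1/8$ and $1-\kappa\le\eta/84$. Write
$$x=(u,z),\qquad\rho=\lambda\nu(u),\qquad W=W(z,\rho),\qquad\Phi x=(u_+,z_+).$$
Let $y=(u',z')$ and $W'=W(z',\lambda\nu(u'))$. Put $D=|x-y|$ and $w=|y-\Phi x|$.

(i) Lemma 3.2(ii) gives $|W-W'|\le KD$, so
$$|\Phi x-\Phi y|\le(1+\eta K)D\le(1+\bar L/2)D.\tag{3.3}$$

(ii) We first show that the speed decreases:
$$\sigma(|z_+|,\lambda\nu(u_+))\le\kappa\,\sigma(|z|,\rho).\tag{3.4}$$
We have $\lambda\nu(u_+)\le\kappa\rho$. If $|z|\le\rho$ or $|z|\ge14\rho$, then $|z_+|\le\kappa|z|$ by Lemma 3.2(iii), and (3.4) follows from monotonicity and homogeneity. Otherwise $\sigma(|z|,\rho)=\rho$ and $|z_+|\le15\rho$. The left side of (3.4) is then at most $\max\{15\rho/28,\kappa\rho\}=\kappa\rho$.

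Since $\sigma$ and $\nu$ are $1$-Lipschitz, (3.4) implies
$$|W'|\le\kappa|W|+w.\tag{3.5}$$

If $w\ge D/4$, then (3.3) gives
$$|\Phi x-\Phi y|\le\kappa D+\eta(K+1)D\le\kappa D+4(K+1)\eta w\le\kappa D+\tfrac{\bar L}2w.$$

Now let $w<D/4$. Put $v=u-u'$ and $h=z'-z_+$. Then $|h|\le w$ and
$$x-y=(v,\eta W-h),\qquad\Phi x-\Phi y=(\kappa Sv,\eta W'-h).$$
In particular, $\eta|W|\le D+w$. Take
$$A=\kappa(x-y),\qquad e=(0,\kappa h),\qquad\Delta=(0,\eta W'-\kappa\eta W).$$
Then $|e|\le\kappa w\le|A|/4$ and
$$|\Delta|\le\eta|W'-W|+(1-\kappa)\eta|W|\le\eta(K+2)D\le D/8\le|A|/4.$$
Moreover, $A+e=(\kappa v,\kappa\eta W)$ and $A+e+\Delta=(\kappa v,\eta W')$. By (3.5),
$$|A+e+\Delta|\le|A+e|+\eta w.$$
Lemma 3.3 therefore yields
$$|A+\Delta|\le\kappa D+\eta w+2(q-1)(K+2)\eta w.$$
Finally, $A+\Delta=(\kappa v,\eta W'-\kappa h)$ and $|Sv|\le|v|$. Hence
$$|\Phi x-\Phi y|\le|A+\Delta|+(1-\kappa)w\le\kappa D+2q(K+2)\eta w=\kappa D+\tfrac{\bar L}2w.$$

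(iii) If $|z|\le\rho$ or $|z|\ge14\rho$, then $|\Phi x|\le\kappa|x|\le\kappa_1|x|$. Otherwise
$$|z_+|\le|z|+\eta\rho\le\kappa|z|+2\eta\rho\le15\rho.$$
By the mean value theorem, together with $\rho\le\lambda|u|$ and $2q\le2^q$,
$$|z_+|^q\le\kappa^q|z|^q+2q\,15^{q-1}\eta\rho^q\le\kappa^q|z|^q+\frac{|u|^q}{15N}.$$
Thus $|\Phi x|^q\le\big(1-\frac1{4N}+\frac1{15N}\big)|x|^q\le\kappa_1^q|x|^q$. $\square$

**Theorem 3.5.** For each $2\le q<\infty$ there is $c_q>0$ with the following property. Let $\ell_q$ be finitely representable in $X$, and let $L\ge0$, $R>0$ and $N\ge1$. Then $X$ has a finite-dimensional subspace $C$ such that, for every deterministic method on $C$ started at $x_0=0$, there is $T:C\to C$ for which:

(i) $T$ is $(1+L)$-Lipschitz and satisfies (1.1) with this $L$ and some $\delta<1$;

(ii) $T$ is an $F$-contraction whose fixed point has norm at most $R$;

(iii) the points of the method satisfy
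$$\min_{0\le k\le N}\|x_k-Tx_k\|\ge c_qR\left(\frac1N+\frac{\bar L^{\,1-1/q}}{N^{1/q}}\right).$$

In particular, this holds with $q=2$ in every infinite-dimensional Banach space.

*Proof.* *Step 1: a mapping which reveals its coordinates slowly.* We construct a space $Y=\ell_q^d$, a mapping $T_0:Y\to Y$, and coordinate subspaces $\{0\}=Y_0\subset\dots\subset Y_N$ with
$$T_0(Y_j)\subset Y_{j+1}\qquad(j<N).\tag{3.6}$$
We shall use the estimate
$$|(a_{N+1},\dots,a_{2N})|=\kappa^N|(a_1,\dots,a_N)|\ge\tfrac34\,2^{-1/q}\ge\tfrac12.\tag{3.7}$$

Suppose first that $\eta N\ge21$. Take $\lambda$ as in Lemma 3.4(iii), and put
$$Y=\mathbb R^{2N}\times E_{m_N}\times\mathbb R,\qquad y^*=(a,0,-2\lambda),\qquad T_0y=y^*+\Phi(y-y^*).$$
Let $Y_j=E_j\times E_{m_j}\times\{0\}$. For $y=(v,s,0)\in Y_j$ we have $y-y^*=(v-a,s,2\lambda)$. By (3.7), the number $\rho=\lambda\nu(v-a)$ lies in $[\lambda/2,\lambda]$. So Lemma 3.2(iv) applies with $t=2\lambda$ when $j<N$. The first component of $T_0y$ is $(a_1,0,\dots,0)+\kappa Sv$. This proves (3.6). Also, by Lemma 3.2(i),
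$$|y-T_0y|\ge\eta\,\sigma(|(s,2\lambda)|,\rho)\ge\frac{\eta\lambda}2\qquad(y\in Y_N).\tag{3.8}$$
Here $\eta\lambda/2=(\eta N)^{1-1/q}/(60N)$.

If $\eta N<21$, take instead $Y=\mathbb R^{2N}$, $Y_j=E_j$, $y^*=a$ and $T_0y=a+\kappa S(y-a)$. This is a $\kappa$-contraction satisfying (3.6). By (3.7),
$$|y-T_0y|\ge(1-\kappa)|y-a|\ge\frac1{8N}\qquad(y\in Y_N).$$

In both cases $|y^*|\le3$. Replace $T_0y$ by $\frac R6T_0(\frac6Ry)$ and $y^*$ by $\frac R6y^*$. This preserves (3.6) and all Lipschitz and contraction constants. Now $|y^*|\le R/2$, and in both cases
$$|y-T_0y|\ge\frac R{1056}\cdot\frac{1+(\eta N)^{1-1/q}}{N}\qquad(y\in Y_N).\tag{3.9}$$

*Step 2: transfer to $X$.* Choose $0<\xi\le1$ with $(1+\xi)\kappa<1$. In the first case of Step 1, require also
$$(1+\xi)\kappa_1<1,\qquad(1+\xi)(1+\bar L/2)\le1+\bar L.$$
Identify a subspace $C$ of $X$ with $\mathbb R^{d(N+1)}$ so that $|x|\le\|x\|\le(1+\xi)|x|$. Divide its coordinates into $d$ blocks of size $N+1$.

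For each $i\le d$ we shall choose a functional $\varphi_i$ which depends only on the $i$th block and has norm one with respect to $|\cdot|$. We then take $v_i$ in that block with $|v_i|=\varphi_i(v_i)=1$. Put
$$Jy=\sum_iy_iv_i,\qquad Px=(\varphi_i(x))_{i\le d},\qquad T=JT_0P.$$
For the norm $|\cdot|$, the map $J$ is an isometry, $P$ has norm one, and $PJ$ is the identity. Hence
$$|Tx-Ty|=|T_0Px-T_0Py|,\qquad|Py-T_0Px|=|P(y-Tx)|\le|y-Tx|,$$
$$|Tx-Jy^*|=|T_0Px-y^*|,\qquad|Px-y^*|\le|x-Jy^*|.$$
Lemma 3.4, or the contraction property in the second case, now gives (i) and (ii) by the choice of $\xi$. The fixed point is $Jy^*$. This holds for every choice of the $\varphi_i$.

*Step 3: choice of the functionals.* We use the resisting oracle argument of Nemirovsky and Yudin [15]. Let $I_k$ be the set of coordinates spanning $Y_k$, so that $I_0=\emptyset$.

Suppose that $x_0,\dots,x_k$ are known and that $\varphi_i,v_i$ have been chosen for $i\in I_k$. Let $y^{(k)}\in Y_k$ have the coordinates $\varphi_i(x_k)$, $i\in I_k$. If $k<N$, choose $\varphi_i$ for $i\in I_{k+1}\setminus I_k$ so that it vanishes at $x_1,\dots,x_k$. This is possible because each block has dimension $N+1$. By (3.6), the vector $JT_0y^{(k)}$ is now determined. Give it to the method as the value at $x_k$. This determines $x_{k+1}$.

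When $x_N$ is known, choose all remaining $\varphi_i$ so that they vanish at $x_1,\dots,x_N$.

By construction, $\varphi_i(x_k)=0$ whenever $i\notin I_k$. Thus $Px_k=y^{(k)}$, and all answers given were true values of $T$. Consequently $x_0,\dots,x_N$ are the points which the method produces for $T$, and
$$\|x_k-Tx_k\|\ge|P(x_k-Tx_k)|=|y^{(k)}-T_0y^{(k)}|.$$
Now (iii) follows from (3.9) and the definition of $\eta$. The last assertion follows from Lemma 1.3(iii). $\square$

The mapping in Theorem 3.5 is Berinde nonexpansive with constant $L$ and quasi-nonexpansive. It is also demicompact, since $C$ is finite-dimensional. It therefore has all the properties assumed of the mappings in [4]. Its contraction factors and the dimension of $C$ depend on $N$.

Without quasi-nonexpansiveness, no uniform rate exists for any $L>0$.

**Corollary 3.6.** There is an absolute constant $c>0$ with the following property. Let $X$ be infinite-dimensional, $L,R>0$ and $N\ge1$. Then $X$ has a finite-dimensional subspace $C$ such that, for every deterministic method on $C$ started at $0$, some weak contraction $T:C\to C$ with constant $L$ has a fixed point of norm at most $R$ and satisfies
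$$\min_{0\le k\le N}\|x_k-Tx_k\|\ge c\bar LR.$$

*Proof.* Take $q=2$ and increase $N$ until $\eta N\ge21$. Repeat the preceding proof with $\lambda=1$. Parts (i) and (ii) of Lemma 3.4 still apply, $y^*$ is still a fixed point, and (3.6) and (3.8) still hold. After rescaling, (3.8) gives the lower bound $\eta R/12$. $\square$

## 4. The Optimal Rate of Convergence

**Definition 4.1.** Let $\mathcal N_X(L,R,\varepsilon)$ be the least integer $N\ge1$ with the following property, or $\infty$ if there is none. For every nonempty closed convex $C\subset X$ and every $x_0\in C$, some deterministic method achieves $\min_{k\le N}\|x_k-Tx_k\|\le\varepsilon$ for all $T:C\to C$ which are quasi-nonexpansive, are Berinde nonexpansive with constant $L$, and have a fixed point within distance $R$ of $x_0$.

**Theorem 4.2.** Let $2\le q<\infty$ and $b>0$. Suppose that $\delta_X(t)\ge bt^q$ on $(0,2]$ and that $\ell_q$ is finitely representable in $X$. Then there are $c,c'>0$, depending only on $q$ and $b$, such that for all $L\ge0$ and $0<\varepsilon\le R$,
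$$c\left[\frac R\varepsilon+\bar L^{\,q-1}\Big(\frac R\varepsilon\Big)^q\right]\le\mathcal N_X(L,R,\varepsilon)\le c'\left[\frac R\varepsilon+\bar L^{\,q-1}\Big(\frac R\varepsilon\Big)^q\right].$$
The restarted iteration attains the upper bound. Both bounds remain true if the Berinde condition in Definition 4.1 is replaced by the $(1+L)$-Lipschitz condition.

The hypotheses hold in every infinite-dimensional $L_p$ space, $1<p<\infty$, with $q=\max\{2,p\}$.

*Proof.* By Theorem 2.2, the first point of the restarted iteration with residual at most $\varepsilon$ has index at most
$$\frac{14R}\varepsilon+\frac{35^q}{5b}\,\bar L^{\,q-1}\Big(\frac R\varepsilon\Big)^q.$$
Conversely, let $N=\mathcal N_X(L,R,\varepsilon)$. Theorem 3.5 gives
$$N\ge c_q\frac R\varepsilon\qquad\text{and}\qquad N\ge c_q^{\,q}\,\bar L^{\,q-1}\Big(\frac R\varepsilon\Big)^q.$$
Both theorems apply to the Lipschitz class as well.

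The last assertion follows from Lemma 1.3(ii) and (iii), since an infinite-dimensional $L_p$ space contains $\ell_p$ isometrically. $\square$

In these spaces the nonexpansive order $R/\varepsilon$ persists down to accuracies of order $\bar LR$, and no further.

The geometry of $X$ matters as soon as $L$ is positive. Every $\ell_q$ is finitely representable in $c_0$. By Theorem 3.5, for each fixed $L>0$, the number $\mathcal N_{c_0}(L,R,\varepsilon)$ is therefore not bounded by any polynomial in $R/\varepsilon$. For $L=0$ it is at most $14R/\varepsilon$, by Theorem 2.2(i).

Finally, we compare the optimal rate with the iterations in [4]. For the Krasnoselskii–Mann iteration a slowdown of the following kind is well known; see [5].

**Example 4.3.** Let $X=C=\mathbb C$, viewed as the Euclidean plane, and let $0<\varepsilon\le R/3$. Put $Tx=\zeta x$, where $\zeta=e^{i\phi}$, $0<\phi\le\pi/3$ and $2\sin(\phi/2)=3\varepsilon/R$. Start at $x_0=R$. For any control sequences in $[0,1]$, the iterations (1.2) and (1.3) satisfy $\|x_n-Tx_n\|>\varepsilon$ for all $n\le R^2/(24\varepsilon^2)$.

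*Proof.* Each step multiplies $x_n$ by a convex combination of $1,\zeta,\zeta^2,\zeta^3$. Projecting on the direction $e^{3i\phi/2}$ shows that this factor has modulus at least $\cos(3\phi/2)$. Since $\phi\le\pi\varepsilon/R$,
$$\|x_n\|\ge R\big(1-\tfrac98n\phi^2\big)\ge R\big(1-12n\varepsilon^2/R^2\big)\ge R/2.$$
Hence $\|x_n-Tx_n\|=(3\varepsilon/R)\|x_n\|>\varepsilon$. $\square$

This rotation belongs to our class for every $L\ge0$. In Hilbert spaces of dimension at least two, the worst-case cost of (1.2) and (1.3) thus exceeds that of the restarted iteration by a factor of order at least $\min\{R/\varepsilon,1/\bar L\}$.

| Infinite-dimensional space | $L=0$ | $0<L\le1$ | $L\ge1$ |
|---|---|---|---|
| Hilbert, or $L_p$ with $1<p\le2$ | $R/\varepsilon$ | $R/\varepsilon+L(R/\varepsilon)^2$ | $(R/\varepsilon)^2$ |
| $L_p$ with $2<p<\infty$ | $R/\varepsilon$ | $R/\varepsilon+L^{p-1}(R/\varepsilon)^p$ | $(R/\varepsilon)^p$ |
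| $c_0$ | $R/\varepsilon$ | no polynomial bound | no polynomial bound |

Table 1. The order of $\mathcal N_X(L,R,\varepsilon)$ for $0<\varepsilon\le R$.

**Remark 4.4.** We have treated a single mapping and have used no theorem of [4]. For three different mappings, [4, Theorem 2.5] needs a further hypothesis. On $C=[-1,1]$, the mappings $T_1=T_2=I$ and $T_3=-I$ satisfy its assumptions, but its iteration gives $x_{n+1}=-x_n$.
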